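# Sparse Phase Retrieval: Convex Recovery at the Optimal Rate from Support Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse real signal of length $n$ from samples of its power spectral density, given a list of locations that contains its support. In simulations the natural semidefinite program (SDP) succeeds up to sparsity proportional to $n$. Its published guarantee stops below $\sqrt n$ and uses the whole spectrum. We prove that, for a known random support and Gaussian values, the program is exact and stable with $O(k)$ random frequencies, for every $k$ up to a constant multiple of $n$. Both orders are optimal, and no masks or reference signals are used.

At a polylogarithmic cost, we also remove the need for random signs and for an accurate list. For bounded i.i.d. values, including nonnegative and binary ones, a random list of size $t$ requires $t\,\mathrm{polylog}(t)$ frequencies, even if almost all of its entries are false.

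## I. Introduction

Detectors in crystallography, optics and astronomy record Fourier intensities and lose the phases. The missing information has to come from prior knowledge, most often about where the signal can be nonzero.

Jaganathan, Oymak and Hassibi [1] described two forms of a square-root bottleneck for convex methods. The guarantees require sparsity $k=o(\sqrt n)$, and they require about $k^2$ frequencies when the spectrum is subsampled. They also reported that the SDP works at nearly linear sparsity once the support is supplied, and they built a reweighting heuristic around prospective support locations. The experiment in [2] places the transition for a known support near $k=n/2$, while the theorem proved there covers $k=O(n^{1/2-\epsilon})$.

The existing proof uses autocorrelation lags produced by a single pair of nonzero entries. Such lags become scarce when $k\gg\sqrt n$, and they are not directly accessible from $o(k^2)$ frequencies. Proofs for Gaussian measurements do not apply either, because Fourier measurements are strongly dependent.

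In this work we show that support information removes both forms of the bottleneck, with no logarithmic loss. To our knowledge, this is the first order-optimal guarantee for the lifted program with plain Fourier intensities of a sparse signal.

Section II formulates the problem and Section III reviews earlier work. Section IV states the algorithm and the two main theorems, which are proved in Section V. Section VI discusses limitations. The appendix proves the required properties of random Fourier submatrices.

## II. Problem Formulation

Let $x$ be a real signal on $\mathbb Z_n$ with support $S$, and let $\hat x(\omega)=\sum_jx_je^{-2\pi i\omega j/n}$. Opposite frequencies have equal intensities, so we sample from
$$\mathcal F=\{\omega\in\mathbb Z:0<\omega<n/2\},\qquad N=|\mathcal F|.$$
We observe $|\hat x(\omega)|^2$ for $\omega$ in a set $\Omega\subseteq\mathcal F$, and we are given a list $T\supseteq S$. We regard $x$ as a vector in $\mathbb R^T$.

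Put $M_\omega=\big(\cos(2\pi\omega(i-j)/n)\big)_{i,j\in T}$, so that $|\hat x(\omega)|^2=\operatorname{tr}(M_\omega xx^\top)$. Lifting and dropping the rank constraint gives
$$\text{find } X\succeq0\quad\text{subject to}\quad \operatorname{tr}(M_\omega X)=|\hat x(\omega)|^2,\quad\omega\in\Omega. \tag{1}$$

Throughout, $S\subseteq T$ is a uniformly random pair of subsets of $\mathbb Z_n$ of sizes $k\le t$. The set $\Omega$ is an independent uniformly random subset of $\mathcal F$ of size $m$. The values on $S$ are i.i.d., independent of these sets, and have second moment $1/k$.

We say that $x$ is *stably recovered* if every $X\succeq0$ satisfies
$$\|X-xx^\top\|_F\le C_0\big(\nu+\sqrt\nu\big),\qquad \nu=\frac1m\sum_{\omega\in\Omega}\big|\operatorname{tr}(M_\omega X)-|\hat x(\omega)|^2\big|, \tag{2}$$
where $C_0$ is an absolute constant. In particular, $xx^\top$ is then the only solution of (1).

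## III. Background

Program (1) is PhaseLift [3], in the feasibility form of [4], [5]. For independent Gaussian measurements, Candès and Li [4] proved recovery from a linear number of intensities. For Fourier measurements with random masks, the bounds of [6], [7] were recently improved to $O(\log n)$ full diffraction patterns [8]. These arguments draw fresh independent masks for each step of the certificate construction. No such randomness is available here.

Without masks, the closest result is [2, Theorem III.3]. It proves exactness for a known random support of size $O(n^{1/2-\epsilon})$, given the full aperiodic autocorrelation. The result of [1] for partial spectra does not assume a known support, but needs $k=o(\sqrt n)$ and $O(k^2\log n)$ frequencies.

Zhang and Zhang [9] study the periodic problem with a random support constraint. They prove generic local stability up to size $n^{1-\epsilon}$, and global stability for nonnegative signals up to order $\sqrt n$. Dudeja and Bakhshizadeh [10] prove universality of linearized message passing for subsampled Hadamard matrices and Gaussian signals, which does not give exact recovery. Spectra of random Fourier submatrices are studied in [11], [12].

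Our proof adapts several known ideas:

- The first approximation to the certificate is a bounded function of the intensities, as in [4].
- Its analysis combines Gaussian interpolation with interpolation of Schatten norms, in the spirit of [13].
- Its correction is related to golfing [14] and to the truncation iteration of [15].
- The appendix uses Maurey's empirical method at several levels (compare [16]), walk counting [17], and a determinant identity of Ihara–Bass type (compare [18]).

## IV. Recovery Algorithm

To allow for noise, we minimize the $\ell_1$ misfit, as in [4].

> **Algorithm 1**
>
> **Input:** the list $T$ and measured intensities $I_\omega$, $\omega\in\Omega$.
>
> **Output:** an estimate of $\pm x$.
>
> 1. Minimize $\sum_{\omega\in\Omega}|\operatorname{tr}(M_\omega X)-I_\omega|$ over $X\succeq0$.
> 2. Return a factor of the best rank-one approximation of the minimizer.

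If (2) holds and the measurements have mean absolute error $\nu_0$, then the minimizer has $\nu\le2\nu_0$. The resulting error bound does not depend on the dimensions.

**Theorem IV.1.** *There is an absolute constant $C$ such that, if $T=S$, the values are $\mathcal N(0,1/k)$, and*
$$m\ge Ck,$$
*then $x$ is stably recovered with probability at least $1-C/\sqrt k$.*

Taking $\Omega=\mathcal F$ covers all $k\le cn$, for an absolute $c>0$. The aperiodic autocorrelation constraints imply those of (1). Hence the theorem proves the linear scaling observed in [2], in the signal model of that experiment. By dimension counting, at least $k$ frequencies are necessary.

**Theorem IV.2.** *There is an absolute constant $C$ such that, if $t\ge3$, the values have any distribution bounded in magnitude by $(\log t)^{-C}$, and*
$$m\ge t(\log t)^C,$$
*then $x$ is stably recovered with probability at least $1-C/\sqrt t$.*

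Once $k$ exceeds a power of $\log t$, this includes binary signals and the uniform nonnegative values simulated in [1]. With the full spectrum, the list may contain $n/\mathrm{polylog}(n)$ locations.

**Remark.** The reweighting step of [1] minimizes $\sum_{ij}V_{ij}|X_{ij}|$ over feasible $n\times n$ matrices. Suppose that $V$ is nonnegative, vanishes on $T\times T$, and has $V_{ii}>0$ for $i\notin T$. Every minimizer then has objective zero and is supported on $T\times T$. Under either theorem, that step returns exactly $xx^\top$.

## V. Recovery from a Partial Power Spectrum

We construct a combination $Y$ of the matrices $M_\omega$ that annihilates $x$ and is positive definite on $x^\perp$. There are two difficulties. The coefficients depend on the same matrices that they multiply. They must also remain bounded while the residual $Yx$ is driven to zero.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants that may change from line to line. Put $d=2m$ and $\alpha=t/d$. In all lemmas we assume
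$$(\log t)^{-21}\le\alpha\le\alpha_0,\qquad t\ge t_0. \tag{3}$$
Here $\alpha_0$ is a sufficiently small absolute constant, and $t_0$ is then chosen sufficiently large.

### A. The measurement matrix

Let $B_\omega$ be the $2\times t$ matrix with columns
$$b_\omega(j)=\sqrt2\,\big(\cos(2\pi\omega j/n),\ \sin(2\pi\omega j/n)\big)^\top,\qquad j\in T.$$
Stack these matrices into $B\in\mathbb R^{d\times t}$, and set
$$A=B/\sqrt d,\qquad Q=BB^\top/t-I.$$
Note that $B_\omega^\top B_\omega=2M_\omega$.

For $y\in\mathbb R^2$, define
$$\Psi_0(y)=(4e^{-|y|^2/2}-2)I_2,\qquad \Psi_1(y)=16e^{-3|y|^2/2}yy^\top-I_2.$$
Their row-wise divergences are
$$w_0(y)=-4e^{-|y|^2/2}y,\qquad w_1(y)=48(1-|y|^2)e^{-3|y|^2/2}y.$$
For a standard Gaussian $g\in\mathbb R^2$, the variable $|g|^2/2$ is exponential with mean one. It follows that
$$\mathbb E\Psi_i(g)=0,\qquad \mathbb E\,w_i(g)g^\top=\kappa_iI_2,\qquad \kappa_0=-1,\quad\kappa_1=0. \tag{4}$$
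For $y=(y_\omega)\in\mathbb R^d$, let $D_i(y)$ be block diagonal with blocks $\Psi_i(y_\omega)$, and apply $w_i$ blockwise.

**Lemma V.1.** *With probability at least $1-t^{-1/2}$, the pair $(T,\Omega)$ has the following properties.*

**(P1)** *We have $\|A^\top A-I\|\le C\sqrt\alpha$. For a standard Gaussian $g\in\mathbb R^d$ and $i=0,1$,*
$$\mathbb P_g\big(\|A^\top D_i(g)A\|>C\sqrt\alpha\big)\le e^{-\log^2t}.$$

**(P2)** *All entries of $Q$ and of $B\mathbf 1/t$ have magnitude at most $\mu=C\sqrt{(\log t)/t}$.*

**(P3)** *Every block diagonal matrix $E$ with $2\times2$ blocks satisfies*
$$\big\|A^\top EA-(\operatorname{tr}E/d)I\big\|_F\le C\alpha\|E\|_F.$$

**(P4)** *For every integer $K\ge\alpha^{-1/4}$, every set $J$ of at most $d/K^2$ rows, and every $u\in\mathbb R^T$,*
$$|(Au)_J|\le C\alpha^{1/16}|u|+Ce^{-K^{1/4}/2}\,t^{1/4}\|u\|_4.$$

The proof is in the appendix. In Sections V-B and V-C we fix a pair with these properties. In particular, $I/2\preceq A^\top A\preceq2I$.

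### B. Weights that depend on the signal

Define
$$H_i(x)=A^\top D_i(Bx)A-\kappa_ixx^\top,\qquad p=2\lceil\log t\rceil.$$

**Lemma V.2.** *If $x\sim\mathcal N(0,I/t)$, then $\mathbb E\operatorname{tr}H_i(x)^p\le(C\sqrt\alpha)^p$ for $i=0,1$.*

*Proof.* We drop the index $i$ and compare $Bx$ with an independent standard Gaussian $g\in\mathbb R^d$.

**Interpolation:** For $0\le\tau\le1$, put
$$x_\tau=\sqrt\tau\,x,\qquad y_\tau=\sqrt\tau\,Bx+\sqrt{1-\tau}\,g,$$
$$H=A^\top D(y_\tau)A-\kappa x_\tau x_\tau^\top,\qquad F(\tau)=\mathbb E\operatorname{tr}H^p.$$
By (P1), (3) and the boundedness of $\Psi$, we have $F(0)\le(C\sqrt\alpha)^p$.

As a function of $(x_\tau,y_\tau)$, the matrix $H$ has derivatives
$$G_l=A^\top(\partial_lD)A,\qquad \Delta_j=\sum_lB_{lj}G_l-\kappa(e_jx_\tau^\top+x_\tau e_j^\top)$$
in the directions $(0,e_l)$ and $(e_j,Be_j)$, respectively. Gaussian integration by parts gives
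$$F'=\frac p2\,\mathbb E\Big[\operatorname{tr}(H^{p-1}R)+\sum_{a+b=p-2}\operatorname{tr}\big(\mathcal L(H^a)H^b\big)\Big], \tag{5}$$
where
$$R=A^\top\Big(\sum_{l,l'}Q_{ll'}\partial_l\partial_{l'}D\Big)A-\frac{2\kappa}tI,\qquad \mathcal L(U)=\frac1t\sum_j\Delta_jU\Delta_j-\sum_lG_lUG_l.$$
The middle factor in $R$ is block diagonal with blocks of size $O(\mu)$, so $\|R\|\le C\mu$. Let $\sigma_q$ be the norm of $\mathcal L$ on complex matrices with the Schatten $q$-norm.

**Bound on $\sigma_2$:** The terms of $\mathcal L(U)$ that do not contain $\kappa$ sum to
$$A^\top\Big(\sum_{l,l'}Q_{ll'}(\partial_lD)AUA^\top(\partial_{l'}D)\Big)A.$$
Each $2\times2$ block of the middle factor has Frobenius norm at most $C\mu$ times that of the same block of $AUA^\top$.

Up to transposition and sign, each remaining term has the form $t^{-1}\sum_j(e_jx_\tau^\top+x_\tau e_j^\top)U\Delta_j'$ with $\|\Delta_j'\|\le C(1+|x_\tau|)$. Its Frobenius norm is at most $Ct^{-1/2}(1+|x_\tau|^2)\|U\|_F$. For the first summand this follows from orthogonality of the $e_j$, and for the second from Cauchy–Schwarz. Hence
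$$\sigma_2\le C\mu(1+|x_\tau|^2). \tag{6}$$

**Bound on $\sigma_\infty$:** Since the $\Delta_j$ and $G_l$ are symmetric,
$$\sigma_\infty\le\Big\|\frac1t\sum_j\Delta_j^2\Big\|+\Big\|\sum_lG_l^2\Big\|.$$
Each two-row block of $A$ has squared norm at most $2\alpha$, so $\sum_lG_l^2\preceq C\alpha A^\top A$.

For the first term, fix a unit vector $v$. Let $E$ be the block diagonal matrix whose $l$th column is $(\partial_lD)Av$. Then $\|E\|_F\le C$ and $\operatorname{tr}E=\langle w(y_\tau),Av\rangle$. The matrix with columns $\Delta_jv$ equals
$$\sqrt d\,\Big(A^\top EA-\frac{\operatorname{tr}E}dI\Big)+\langle r,v\rangle I-\kappa x_\tau v^\top,\qquad r=\frac{A^\top w(y_\tau)}{\sqrt d}-\kappa x_\tau.$$
Taking its squared Frobenius norm, dividing by $t$ and using (P3), we obtain
$$\sigma_\infty\le C\big(\alpha+|r|^2+|x_\tau|^2/t\big). \tag{7}$$

**Bound on $r$:** Put $\tilde w(y)=w(y)-\kappa y$. Then
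$$r=\frac{A^\top\tilde w(y_\tau)}{\sqrt d}+\kappa(A^\top A-I)x_\tau+\kappa\sqrt{1-\tau}\,\frac{A^\top g}{\sqrt d}.$$
The last two terms have mean square $O(\alpha)$.

By (4) and oddness, $\tilde w$ is orthogonal to all polynomials of degree at most one under the standard Gaussian law. Two distinct blocks of $y_\tau$ have joint covariance $I_4+O(\mu)$. Expand their joint density in the covariance around $I_4$. The terms of order zero and one are the standard density times polynomials of degree at most two. Each monomial in them has degree at most one in one of the two blocks.

These terms therefore contribute nothing, and $\mathbb E\,\tilde w_l\tilde w_{l'}=O(\mu^2)$ for coordinates $l,l'$ in different blocks. Since $AA^\top=\alpha(I+Q)$,
$$\mathbb E|A^\top\tilde w(y_\tau)|^2/d\le C(\alpha+t\mu^3)\le C\alpha.$$
The vector $r$ is a $C/\sqrt t$-Lipschitz function of the standard Gaussian vector $(\sqrt t\,x,g)$. Gaussian concentration now gives $(\mathbb E|r|^p)^{2/p}\le C(\alpha+p/t)\le C\alpha$.

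**Conclusion:** Let $\Lambda=\sigma_\infty+t^{1/4}\sigma_2$. By (3), (6) and (7), we have $(\mathbb E\Lambda^{p/2})^{2/p}\le C\alpha$.

The summand in (5) is symmetric in $a$ and $b$. For $a\le b$, take $q=(p-2)/a\in[2,\infty]$. The Riesz–Thorin theorem for Schatten classes gives
$$\sigma_q\le\sigma_2^{2/q}\sigma_\infty^{1-2/q}\le\Lambda\,t^{-a/(2p-4)}\le\Lambda e^{-a/4}.$$
By Hölder's inequality, the summand is at most $\Lambda e^{-a/4}\operatorname{tr}H^{p-2}$ in magnitude. This geometric decay avoids the loss of a factor $\log t$.

Using Hölder's inequality again, with $t^{1/p}\le e$, we get
$$F'\le Cp\big(\mu F^{1-1/p}+\alpha F^{1-2/p}\big).$$
Thus $f=F^{2/p}$ satisfies $f'\le C(\mu\sqrt f+\alpha)$. Since $\mu\le\alpha$ and $f(0)\le C\alpha$, we conclude that $f(1)\le C\alpha$. ∎

Fix $\varepsilon=C_1\sqrt\alpha$ with $C_1$ a sufficiently large absolute constant. For Gaussian $x$, Markov's inequality and concentration of $|x|$ show that, with probability at least $1-Ct^{-2}$,
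$$\|H_0(x)\|,\quad\|H_1(x)\|,\quad\big||x|^2-1\big|,\quad\|A^\top A-I\|\ \le\ \varepsilon. \tag{8}$$

**Lemma V.3.** *The same conclusion holds if the coordinates of $x\in\mathbb R^T$ are i.i.d. with*
$$\mathbb Ex_j^2=1/t,\qquad |x_j|\le b:=(\log t)^{-36},\qquad t(\mathbb Ex_j)^2\le\alpha/\log t.$$

*Proof.* Bernstein's inequality gives the bound on $|x|^2$. Write $x=\sigma\zeta+\bar x\mathbf 1$, where $\bar x=\mathbb Ex_j$ and $\sigma^2=1-t\bar x^2$. The $\zeta_j$ are centered, have variance $1/t$, and are bounded by $4b$.

By (P2), $\|\bar xB\mathbf 1\|_\infty\le C\sqrt\alpha$. Since $(1+|y|)\|\nabla\Psi_i(y)\|$ is bounded, we have $\|H_i(x)-H_i(\zeta)\|\le C\sqrt\alpha$ whenever $|x|\le2$. It remains to treat $\zeta$, which we do by Lindeberg's method.

Let $\phi$ be smooth and nondecreasing, with $\phi(u)=u$ on $[0,1]$, $\phi(u)\le u$, and $\phi$ constant on $[2,\infty)$. Put $U=\operatorname{tr}H_i^p+\alpha^{p/2}$ and $\Theta=\phi(U)$, as functions on $\mathbb R^T$.

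Where $U\le2$, we have $\|H_i\|\le2$, and hence $|\kappa_i||x|^2\le C$. There the first three derivatives of $H_i$ in any one coordinate have norm $O(1)$. Also $\operatorname{tr}|H_i|^{p-l}\le C\alpha^{-l/2}U$ for $l\le3$. Consequently, everywhere,
$$|\partial_j^l\Theta|\le\Gamma^l\Theta\quad(l=1,2,3),\qquad \Gamma=Cp/\sqrt\alpha.$$
By (3), $\Gamma^3b\le1$.

Fix all coordinates except the $j$th, and let $\gamma\sim\mathcal N(0,1/t)$. Then $e^{-\Gamma|h|}\le\Theta(h)/\Theta(0)\le e^{\Gamma|h|}$. Since $\zeta_j$ and $\gamma$ have the same first two moments, Taylor's formula gives
$$|\mathbb E\Theta(\zeta_j)-\mathbb E\Theta(\gamma)|\le C\Gamma^3(b/t)\,\Theta(0)\le(C/t)\,\mathbb E\Theta(\gamma).$$
Replacing the $t$ coordinates in turn and using Lemma V.2 yields $\mathbb E\Theta(\zeta)\le(C\sqrt\alpha)^p$. Markov's inequality finishes the proof. ∎

### C. The dual certificate

Put $y=Bx$ and $Y(\lambda)=m^{-1}\sum_\omega\lambda_\omega M_\omega$. For $s\ge0$, let
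$$\varepsilon_s=4\varepsilon2^{-s},\qquad K_s=\lceil\alpha^{-1/4}\rceil(s+1)^4,\qquad c_s=2K_s\varepsilon_s.$$
Then $\sum_sc_s\le C\alpha^{1/4}\le1$. Let $\operatorname{clip}_s$ project each coordinate onto $[-c_s,c_s]$. Define
$$\lambda^0_\omega=4e^{-|y_\omega|^2/2}-1,\qquad u_s=Y(\lambda^s)x,$$
$$\lambda^{s+1}_\omega=\lambda^s_\omega-16e^{-3|y_\omega|^2/2}\big\langle y_\omega,\operatorname{clip}_s(B_\omega u_s)\big\rangle.$$
The residuals then satisfy
$$u_{s+1}=u_s-d^{-1/2}A^\top\big(D_1(y)+I\big)\operatorname{clip}_s(Bu_s). \tag{9}$$

Every step reuses the same measurements. In place of independence we need only a weak bound on how concentrated the residuals are:
$$t^{1/4}\|u_s\|_4\le\exp\big((s+1)\alpha^{-1/20}\big). \tag{10}$$
By (P4), exponential growth in (10) costs only polynomial growth of $K_s$.

**Lemma V.4.** *If $x\sim\mathcal N(0,I/t)$, then (10) holds for all $s$ with probability at least $1-t^{-2}$.*

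*Proof.* The maps $y_\omega\mapsto\lambda^0_\omega y_\omega$ and $(y_\omega,v)\mapsto(\Psi_1(y_\omega)+I)\operatorname{clip}_s(v)$ have absolute Lipschitz constants. By (9) and induction, $x\mapsto u_s$ is odd and $L^{s+1}$-Lipschitz, for an absolute constant $L$.

Each coordinate of $u_s$ is therefore centered, with fourth moment at most $CL^{4(s+1)}/t^2$. Hence $\mathbb E\|u_s\|_4\le CL^{s+1}t^{-1/4}$. Gaussian concentration applied to $\|u_s\|_4$ gives
$$\mathbb P\big(t^{1/4}\|u_s\|_4>(C+s+1)L^{s+1}\big)\le e^{-(s+1)^2\sqrt t/2}.$$
Sum over $s$ and take $\alpha_0$ small. ∎

**Lemma V.5.** *Assume (8). If (10) holds for all $s$, or if $\alpha\le(\log t)^{-20}$, then $x$ is stably recovered.*

*Proof.* **Convergence:** We show by induction that $|u_s|\le\varepsilon_s$. Since $Y(\lambda^0)=A^\top A+H_0-xx^\top$,
$$\|Y(\lambda^0)-(I-xx^\top)\|\le2\varepsilon, \tag{11}$$
which gives $|u_0|\le4\varepsilon$.

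Suppose $|u_s|\le\varepsilon_s$. If $\alpha\le(\log t)^{-20}$, then (10) holds at step $s$ because $\|u_s\|_4\le1$. So (10) is available in both cases.

The set $J$ of clipped coordinates has size at most $|Bu_s|^2/c_s^2\le d/K_s^2$. Without clipping, the right side of (9) would be $(I-A^\top A-H_1)u_s$. Thus, by (P4),
$$\begin{aligned}|u_{s+1}|&\le2\varepsilon|u_s|+C|(Au_s)_J|\\&\le C\alpha^{1/16}\varepsilon_s+C\exp\Big((s+1)\big(\alpha^{-1/20}-\tfrac12\alpha^{-1/16}\big)\Big)\le\varepsilon_s/2\end{aligned}$$
when $\alpha_0$ is small.

The weights $\lambda^s$ converge to some $\lambda$ with $\|\lambda-\lambda^0\|_\infty\le C\alpha^{1/4}$. By (11), the matrix $Y=Y(\lambda)$ satisfies
$$Yx=0,\qquad Y\succeq\tfrac12(I-ee^\top),\qquad\|\lambda\|_\infty\le4,$$
where $e=x/|x|$.

**Stability:** Write $X\succeq0$ as $a\,ee^\top+eh^\top+he^\top+X_\perp$, with $h\perp e$ and $X_\perp e=0$. Then
$$\tfrac12\operatorname{tr}X_\perp\le\operatorname{tr}\big(Y(X-xx^\top)\big)\le4\nu.$$
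Since $A^\top A=Y(\mathbf 1)$, we also have $|\operatorname{tr}(A^\top A(X-xx^\top))|\le\nu$. This first gives $a\le\operatorname{tr}X\le C(1+\nu)$. Positivity gives $|h|^2\le a\operatorname{tr}X_\perp$, so $|h|\le C(\nu+\sqrt\nu)$. The same trace bound then gives $\big|a-|x|^2\big|\le C(\nu+|h|)$. Together these estimates prove (2). ∎

### D. Proofs of the main theorems

It suffices to prove each theorem for one value $m_0\le m$. Indeed, choose at random $\lfloor m/m_0\rfloor$ disjoint blocks of $m_0$ frequencies in $\Omega$. If each block fails with probability at most $\eta$, then with probability at least $1-2\eta$ at least half of them succeed. The successful blocks contain at least $m/4$ frequencies. For any $X$, one of them has misfit at most $4\nu$, which gives (2) with a larger constant.

We may also assume that $t$ is large, since otherwise the probability bounds are vacuous.

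*Proof of Theorem IV.1.* Take $t=k$ and $m_0=\lceil k/(2\alpha_0)\rceil$. Apply Lemmas V.1, V.2, V.4 and V.5. ∎

*Proof of Theorem IV.2.* The idea is that a sparse signal is nearly centered when viewed inside a longer list, whatever its signs. Enlarge $T$ at random to a list $T'$ of size $t'=\lceil t(\log t)^{23}\rceil$. Stable recovery on $T'$ implies stable recovery on $T$.

Take $m_0=\lceil t'(\log t')^{20}/2\rceil$, which is at most $m$ if $C\ge44$. Then (3) holds for $t'$, with $\alpha\le(\log t')^{-20}$. Fix $(T',\Omega)$ as in Lemma V.1.

Temporarily let each location of $T'$ belong to the support independently with probability $k/t'$. The coordinates of $x$ are then i.i.d. with second moment $1/t'$, and are bounded by $(\log t')^{-36}$. By Cauchy–Schwarz,
$$t'(\mathbb Ex_j)^2\le k/t'\le\alpha/\log t'.$$
Lemmas V.3 and V.5 give stable recovery except with probability $C(t')^{-2}$. Conditioning on $|S|=k$, an event of probability at least $c/\sqrt k$, restores the original model. ∎

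## VI. Limitations

Both theorems assume a list that contains the support. They do not show that the reweighting heuristic of [1] finds such a list. Our constants are far from those seen in simulations, and we do not know whether the logarithms in Theorem IV.2 can be removed.

In [1] it was suggested that $O(k\log n)$ frequencies might suffice if one minimizes the $\ell_1$ norm over valid autocorrelations. For the $n$-point transform, that program needs quadratically many frequencies.

**Lemma VI.1.** *Let $a$ be the periodic autocorrelation of $x$. Suppose that $\hat x$ has no zeros and that $a_l\ne0$ for more than $m$ lags $0<l<n/2$. Then $a$ is not the unique $\ell_1$ minimizer among autocorrelations that match the data on $\Omega$.*

*Proof.* There is a nonzero real even vector $h$, supported on these lags and their negatives, whose transform vanishes on $\Omega$. For small $\eta>0$, both $a\pm\eta h$ have positive transforms. They are therefore autocorrelations of real signals, and they match the data. Their $\ell_1$ norms average to $\|a\|_1$. ∎

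For Gaussian values and $1\ll k\ll\sqrt n$, there are $(1-o(1))k^2/2$ such lags with high probability, because the expected number of coinciding differences is $O(k^4/n)$.

## Appendix

**Proof of Lemma V.1.** Over all $j\in\mathbb Z_n$, the $2N$ rows formed by the $b_\omega(j)$ are orthogonal, have squared norm $n$, and sum to zero. Hoeffding's and Chernoff's bounds remain valid for sampling without replacement [19, Theorem 4]. Property (P2) follows from these facts and a union bound. We prove the other properties in four steps.

### Step 1: A spectral radius bound

Let $W$ be a real $N\times n$ matrix with $WW^\top=nI$ and entries bounded by $\sqrt2$. Let $P=\operatorname{diag}(\xi_j)$, where the $\xi_j$ are independent Bernoulli variables of mean $\delta=t/n$. Let $z_\omega$, $\omega\in\mathcal F$, be centered and independent of each other and of $P$, with $|z_\omega|\le1$ and $\mathbb E|z_\omega|\le2m/N$.

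Put $r=\lceil\log^3t\rceil$ and write $\rho$ for the spectral radius. We claim that, except with probability $mte^{-r}$,
$$\rho\big(W(P-\delta I)W^\top\operatorname{diag}(z)\big)\le C\sqrt{mt}. \tag{12}$$

Let $\tilde W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ and $Z=\operatorname{diag}(z,\xi-\delta)$. The matrix in (12) is a diagonal block of the block diagonal matrix $(\tilde WZ)^2$. The $r$th power of its spectral radius is therefore at most
$$\big\|(|Z|^{1/2}\tilde W|Z|^{1/2}\operatorname{sgn}Z)^r\big\|_F^2=\sum|Z_{i_0}||Z_{i_r}|\prod_{l\ne0,r}Z_{i_l}\prod_l\tilde W_{i_li_{l+1}}. \tag{13}$$
The sum runs over closed walks $(i_0,\dots,i_{2r-1})$ that alternate between frequencies and locations.

Group the walks by *shape*, meaning the starting side and the pattern of equal indices. A shape has zero expectation unless every vertex other than $i_0,i_r$ is visited at least twice. It then has $r+1-q$ vertices for some $q\ge0$, with at most $r/2+1$ on each side. At most $2q$ vertices have three or more visits, and their total degree is at most $12q$. Let $s$ be the number of *single* edges, meaning those traversed exactly once.

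**Counting shapes:** Call a vertex *plain* if it has exactly two visits, differs from $i_0$ and $i_r$, and meets no single edge. At most $2+2q+2s$ vertices are not plain, and their total degree is at most $h=12q+8s+4$.

A plain vertex meets two doubled edges or one quadruple edge. By connectedness, the multigraph of the walk splits into at most $h$ pieces. Each piece is an edge between nonplain vertices, or a chain of doubled edges through plain vertices with nonplain, possibly equal, ends. Specifying the ends and lengths gives at most $(4r)^{Ch}$ multigraphs.

A walk on the multigraph is determined by its first half-edge and a pairing of the half-edges at each vertex. A plain vertex has three pairings. So there are at most $3^r(4r)^{C(q+s+1)}$ shapes with given $q$ and $s$.

**Contribution of a shape:** The expectation factors over the vertices. Each factor has magnitude at most $2m/N$ for a frequency and $2t/n$ for a location. Summing absolute values gives the bound $C^rm(mt)^{r/2}t^{-q}$.

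Single edges improve this bound. At least $s-12q$ of them have both ends of degree at most four. Among these, choose greedily an induced matching of size $\ell\ge(s-12q)/32$, and fix the labels of all unmatched vertices.

Color all labels independently and uniformly with $2\ell$ colors. The indicator that the matched labels are distinct equals $(2\ell)^{2\ell}$ times the probability that, for every $a$, the $a$th of them has color $a$. For a fixed coloring, the sum factors over the matched edges. After normalization each factor has the form
$$\Big|\sum_{\omega,j}W_{\omega j}f(\omega)f'(j)\Big|\le n\sqrt N,\qquad\|f\|_\infty,\|f'\|_\infty\le1,$$
in place of the trivial bound $\sqrt2\,nN$.

Each matched edge thus gains a factor $4r^2/\sqrt N\le t^{-1/4}$. Since $q+\ell/4\ge(q+s)/128$, the expectation of (13) is at most
$$C^rm(mt)^{r/2}\sum_{q,s\ge0}(4r)^{C(q+s+1)}t^{-(q+s)/128}\le C^r\,mt\,(mt)^{r/2}.$$
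Markov's inequality proves (12).

### Step 2: Property (P1)

Put $G(z)=t^{-1}PW^\top\operatorname{diag}(z)WP$. For real $|\theta|\le\theta_0:=c\sqrt\alpha$, (12) shows that
$$\det\big(I-\theta(WPW^\top/t-I)\operatorname{diag}(z)\big)=\det\Big(I-G\Big(\frac{\theta z}{1+\theta z}\Big)\Big)\prod_\omega(1+\theta z_\omega)$$
is nonzero. By continuity from $\theta=0$, we get $G(\theta z/(1+\theta z))\preceq I$. Since $v/(1+v)\ge v-2v^2$ for $|v|\le1/2$,
$$\pm\theta_0G(z)\preceq I+2\theta_0^2G(z^2). \tag{14}$$

Let $\eta_\omega$ be independent Bernoulli variables of mean $\beta=m/N$. For $z=\eta-\beta$ we have $z^2\le z+2\beta$, and $G(\beta\mathbf 1)\preceq(C/\alpha)I$. So (14) gives $G(\eta)\preceq(C/\alpha)I$. Applying (14) again, any $z$ that satisfies (12) and $z^2\le\eta+\beta$ obeys
$$\|\alpha G(z)\|\le C\sqrt\alpha. \tag{15}$$

Let $v_1,v_2,v_3$ be the unit vectors at angles $0,\pi/4,\pi/2$. Write $\Psi_i=\sum_a\psi_{ia}v_av_a^\top$. The scalar functions $\psi_{ia}$ are bounded and, by (4), have Gaussian mean zero. Apply (15) with $W_{\omega j}=v_a^\top b_\omega(j)$, both to $z=\eta-\beta$ and to $z_\omega=c\,\eta_\omega\psi_{ia}(g_\omega)$.

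Now condition on $\sum\xi_j=t$ and $\sum\eta_\omega=m$. This event has probability at least $t^{-2}$, and it makes the selected sets distributed as $(T,\Omega)$. We obtain
$$\|A^\top D_i(g)A\|\le C\sqrt\alpha,\qquad\Big\|A^\top A-\frac1N\sum_{\omega\in\mathcal F}M_\omega\Big\|\le C\sqrt\alpha,$$
except with probability $t^Ce^{-r}$.

The matrix $2\sum_{\omega\in\mathcal F}M_\omega$ differs from $nI$ only through the omitted frequencies $0$ and $n/2$, hence by at most $2t$ in norm. Since $t/n\le\alpha$, the first assertion of (P1) follows. Markov's inequality over $(T,\Omega)$ gives the second.

### Step 3: Property (P3)

Fix $\Omega$ and let $f_l=(e^{2\pi i\omega l/n})_{\omega\in\Omega}$. The product formulas for sine and cosine give
$$d\,(A^\top EA)_{ij}=\operatorname{Re}\langle a,f_{i-j}\rangle+\operatorname{Re}\langle a',f_{i+j}\rangle,$$
where $|a|^2+|a'|^2=2\|E\|_F^2$ and $\operatorname{Re}\langle a,f_0\rangle=\operatorname{tr}E$. It therefore suffices to bound by $Ct^2$ the norms of
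$$\sum_{i\ne j\in T}f_{i\pm j}f_{i\pm j}^*\qquad\text{and}\qquad\sum_{i\in T}f_{2i}f_{2i}^*.$$
Except with probability $e^{-ct}$, we can take $T$ to be the first $t$ distinct values among $2t$ independent uniform points $s_a\in\mathbb Z_n$. The summands are positive semidefinite, so we may sum over all these points.

Fix a sign and put $Z_{ab}=f_{s_a\pm s_b}f_{s_a\pm s_b}^*-I$ for $a\ne b$. This matrix has mean zero given either $s_a$ or $s_b$. In $\mathbb E\operatorname{tr}(\sum Z_{ab})^4$, only terms in which every index occurs at least twice survive. There are $O(t^4)$ of them.

Of these, $O(t^2)$ use a single unordered pair, and each contributes $O(m^4)$. In every other term the unordered pair changes at least twice around the trace. At each change the corresponding inner product satisfies $\mathbb E|\langle f_l,f_{l'}\rangle|^2=m$, because $l-l'$ is uniform. By Cauchy–Schwarz, the product of the four rank-one factors contributes at most $m^3$. Products containing an identity factor also contribute at most $m^3$. Thus
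$$\mathbb P\Big(\Big\|\sum Z_{ab}\Big\|>t^2\Big)\le C\,\frac{t^2m^4+t^4m^3}{t^8}\le\frac C{\alpha^4t}.$$

Finally, the residues $2\omega$, $\omega\in\mathcal F$, are distinct modulo $n$. Hence $\mathbb E\|\sum_af_{2s_a}f_{2s_a}^*\|_F^2\le2tm^2+4t^2m$, and Markov's inequality bounds this sum with the same failure probability.

### Step 4: Property (P4)

Fix $\Omega$. We may assume $K\le\sqrt d$, since otherwise $J$ is empty. Let $\bar A$ be the extension of $A$ to all $n$ columns. For a unit vector $w$ with at most $d/K^2$ nonzero entries, put $f=\bar A^\top w$. Then
$$\|w\|_1\le\sqrt d/K,\qquad\|f\|_\infty\le\sqrt2/K,\qquad(t/n)|f|^2=\alpha.$$
Let $b=e^{K^{1/4}}/\sqrt t$. We show that, simultaneously for all such $w$,
$$\sum_{j\in T}\min(f_j^2,b^2)\le C(\alpha+K^{-1/2}). \tag{16}$$
We use the pointwise bound
$$\min(f_j^2,b^2)\le4\min(f_j^2,1/t)+16\sum_\theta\theta^2\mathbf 1\{|f_j|\ge2\theta\}, \tag{17}$$
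where $\theta$ runs over the $O(K^{1/4})$ levels $2^i/\sqrt t\le\min(b,1/K)$, $i\ge0$.

**Approximation:** For each level $\theta$, and also for $\theta=t^{-1/2}$, put $r=\lceil1/(K\theta^2)\rceil\le2/(K\theta^2)$. The vector $w$ is the mean of a random vector with values in $\{0\}\cup\{\pm(\sqrt d/K)e_l\}$. Let $w'$ be the average of $r$ independent copies, and put $f'=\bar A^\top w'$. Then
$$\mathbb E(f_j'-f_j)^2\le2\theta^2/K,\qquad\mathbb P(|f_j'-f_j|>\theta/2)\le2e^{-K/16}. \tag{18}$$
All possible $w'$ lie in a set, independent of $w$ and $T$, of size at most $e^\ell$, where $\ell=r\log(9d/r)\ge\log d$. Since $1/\alpha\le K^4$ and $\theta\le b$, we have $\theta^2\ell\le CK^{-3/4}$.

**Sampling:** For a fixed function $\varphi:\mathbb Z_n\to[0,\theta^2]$, Chernoff's bound gives
$$\sum_{j\in T}\varphi(j)\le\frac{2t}n\sum_{j\in\mathbb Z_n}\varphi(j)+5\theta^2\ell$$
except with probability $e^{-5\ell}$. Apply this to $\theta^2\mathbf 1\{|f_j'|\ge3\theta/2\}$ and to $\min(f_j'^2,\theta^2)$, for all $w'$, $\theta$ and $K$. The total failure probability is $O(d^{-2})$.

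Averaging the resulting inequalities over $w'$ and using (18), we get
$$\theta^2\,\#\{j\in T:|f_j|\ge2\theta\}\le\frac{2t}n\theta^2\,\#\{j\in\mathbb Z_n:|f_j|\ge\theta\}+6t\theta^2e^{-K/16}+CK^{-3/4}$$
and
$$\sum_{j\in T}\min(f_j^2,1/t)\le C(\alpha+K^{-3/4}).$$
Now sum over the levels. The first terms on the right total $O((t/n)|f|^2)=O(\alpha)$. The others total $O(K^{-1/2})$, because $t\theta^2\le e^{2K^{1/4}}$. With (17), this proves (16).

**Duality:** Choose $w$ supported on $J$ with $|(Au)_J|=\sum_{j\in T}u_jf_j$. By (16), the indices with $|f_j|\le b$ contribute at most $C\alpha^{1/16}|u|$. By (P1), $\sum_{j\in T}f_j^2\le2$. Hölder's inequality then bounds the contribution of the other indices by
$$\|u\|_4\Big(b^{-2/3}\sum_{j\in T}f_j^2\Big)^{3/4}\le Cb^{-1/2}\|u\|_4.$$
This is (P4). By (3), all the failure probabilities above sum to less than $t^{-1/2}$. ∎
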